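\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Exact Learning Curves for Multi-Index Models\\ with Arbitrary Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

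\begin{document}
\maketitle

\begin{abstract}
This paper determines the Bayes-optimal learning curve of a Gaussian multi-index model under an arbitrary prior. When the label depends on a fixed number $k$ of linear projections of the input, the information in $m$ examples is given, up to $o(m)$, by a replica-type variational formula over $k\times k$ matrices. The prior enters the formula only through a Gaussian denoising problem. The error is uniform over all dimensions and all priors, and no independence, symmetry, or concentration is assumed. For classification, the same formula gives the optimal prediction risk under any bounded loss, and so determines the Bayes and minimax learning curves up to a factor $1+o(1)$ in the sample size and $o(1)$ in the risk. Special cases include an unconditional replica formula for committee machines and an explicit formula for sparse multi-index models at every diverging sublinear sparsity.
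\end{abstract}

\section{Introduction}

The learning curve of a problem records the best prediction risk attainable from a given number of examples. For perceptrons and small neural networks with Gaussian inputs and independent random weights, the replica method predicts this curve exactly, including its phase transitions \cite{gyorgyi,opper_haussler,schwarze}. These predictions have been proved for linear regression \cite{reeves_pfister,bmdk} and for single-index models \cite{bkmmz}. For several hidden units, Aubin et al.~\cite{aubin} gave a proof that is conditional on a technical assumption about their interpolation.

The purpose of a prior, however, is to describe structure, and structured weights are seldom independent. Exact formulas have been extended to other priors one family at a time: outputs of random multilayer networks \cite{gabrie,chen_xia}, mildly sublinear sparsity \cite{luneau}, and rotationally invariant matrices \cite{xmzk}. Each of these proofs uses the structure of the prior to show that the free energy concentrates. For general priors, one has bounds in terms of local masses or covering numbers \cite{haussler_opper,jalal,ma_wu_liu}, which lose constant or logarithmic factors and therefore cannot locate a phase transition. Reeves \cite{reeves_additivity} proposed a formula in which a general source is represented by the Legendre transform of its mutual information in Gaussian noise, and asked for the conditions under which such formulas are exact.

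We find the exact learning curve for every prior. Reeves's formula can fail when it is applied to the prior as a whole. We show that, for a model with Gaussian inputs and any fixed number of indices, it is always correct if it is applied \emph{separately at each value of the parameter} and averaged afterwards. No relation between the dimension and the sample size is needed, and in classification the link function may be noiseless, discontinuous, and unknown.

\subsection{The approach, informally}

Let $X$ be a random $n\times k$ matrix with orthonormal columns. The learner sees $m$ standard Gaussian inputs $a_i$ with labels $Y_i$ that depend only on $X^\top a_i$. For a $k\times k$ covariance matrix $\Sigma$, let $\Psi(\Sigma)$ be the information in one label when $X^\top a$ is already known up to a Gaussian error with covariance $\Sigma$. Let $J_x(S)$ be the information gained, when $X=x$, from observing $X$ in Gaussian noise with signal-to-noise matrix $2S$. Our main result says that the information in the sample is
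\begin{align*}
\E\Big[\min_{\Sigma}\,\max_{S}\,\big\{J_X(S)-\langle S,\Sigma\rangle+m\Psi(\Sigma)\big\}\Big]+o(m).
\end{align*}
The proof has two steps:
\begin{itemize}
\item \textbf{Change of measure.} Conditioning the prior on an event of probability $e^{-t}$ changes the divergences involved by $O(t)$ on average. The information profile of a point $x$ is a Lipschitz function of a bounded number of variables, so $o(m)$ nats describe it to accuracy $o(m)$. Conditioning on this description produces the concentration that earlier proofs derive from the structure of the prior.
\item \textbf{Ordered chains of channels.} We remove the examples one at a time, compensate by strengthening a Gaussian observation of $X$, and telescope. A step is accurate unless the chain is at a phase transition. For the upper bound, we run many chains whose signal-to-noise matrices stay separated in the positive semidefinite order. At any time, few of them can be at a transition. The lower bound follows from a discrete maximum principle.
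\end{itemize}
The second step builds on adaptive interpolation \cite{barbier_macris,bkmmz} and on the Hamilton--Jacobi method \cite{mourrat,chen_xia,dominguez_mourrat}. The ordering replaces the Jacobian estimate of adaptive interpolation, which is the difficulty in \cite{aubin} when $k>1$.

\section{Preliminaries}
\label{sec:prelims}

\paragraph{Basic notation.} Spaces are standard Borel, and all maps and families of kernels are taken to be measurable. We write $H$ for Shannon entropy, $D(\cdot\|\cdot)$ for relative entropy, and $I(\cdot\,;\cdot)$ for mutual information, all in nats. For matrices, $\langle A,B\rangle=\tr(A^\top B)$, $|A|$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. The integer $k\ge1$ is fixed, and for $n\ge k$ we put
\begin{align*}
\cV_n:=\{x\in\R^{n\times k}:x^\top x=I_k\},\qquad \cK:=\{\Sigma\in\R^{k\times k}:0\preceq\Sigma\preceq I_k\}.
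\end{align*}

\paragraph{The learning problem.} A \emph{link} is a Markov kernel $p$ from $\R^k$ to a label space $\cY$. Given $p$, let $U\sim\cN(0,I_k)$ and $Y\sim p(\cdot|U)$. A family $\cP$ of links is \emph{admissible} in either of two cases:
\begin{enumerate}[(a)]
\item $\cY$ is finite and $\cP$ is totally bounded for the distance $d(p,q):=\E\,\mathrm{TV}(p(\cdot|U),q(\cdot|U))$;
\item $\cP$ consists of a single link, with $I(U;Y)<\infty$.
\end{enumerate}
A \emph{prior} is any probability measure $\mu$ on $\cV_n\times\cP$. We draw $\Theta\sim\mu$ and write $X$ for its first component. Given $\Theta=(x,p)$, the examples $(a_i,Y_i)$ are i.i.d., with $a_i\sim\cN(0,I_n)$ and $Y_i\sim p(\cdot|x^\top a_i)$. Let $\cD_j:=(a_i,Y_i)_{i\le j}$ and
\begin{align*}
K_\theta(j):=D(P_{\cD_j|\Theta=\theta}\,\|\,P_{\cD_j}).
\end{align*}
This is the cumulative excess logarithmic loss of the Bayes predictor at $\theta$, and $\E K_\Theta(j)=I(\Theta;\cD_j)$.

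Non-orthogonal weights can be absorbed into the link. For example, the Boolean functions of $k$ halfspaces in $\R^k$ form a VC class and hence satisfy (a), so we cover every prior on Boolean functions of $k$ halfspaces in $\R^n$. Case (b) includes linear regression and phase retrieval with Gaussian noise.

When $\cY$ is finite, we also fix a finite set of predictions and a loss $\ell(\hat y,y)\in[0,1]$. The \emph{Bayes risk} $R_j$ is the least expected loss of a prediction of $Y_{j+1}$ from $(\cD_j,a_{j+1})$.

\paragraph{Two Gaussian problems.} The first problem involves only the link. For $\Sigma\in\cK$, write $U=V+V'$ with independent $V\sim\cN(0,I_k-\Sigma)$ and $V'\sim\cN(0,\Sigma)$, and define
\begin{align*}
\Psi_p(\Sigma):=I(U;Y|V),\qquad \sr_p(\Sigma):=\min_g\E\,\ell(g(V),Y).
\end{align*}
Both are continuous in $\Sigma$ (Proposition~\ref{prop:approx}). The second problem involves only the law of $X$. For a $k\times k$ matrix $S\succeq0$ and an independent $n\times k$ standard Gaussian matrix $G$, let
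\begin{align*}
Z_S:=X(2S)^{1/2}+G,\qquad J_x(S):=D(P_{Z_S|X=x}\,\|\,P_{Z_S}).
\end{align*}
Given a sample size $m$ and a cutoff $L$, we define, for $\theta=(x,p)$ and $0\le j\le m$,
\begin{align}\label{eq:Phi}
\Lambda_x(\Sigma):=\max_{0\preceq S\preceq LmI_k}\big\{J_x(S)-\langle S,\Sigma\rangle\big\},\qquad
\Phi_\theta(j):=\min_{\Sigma\in\cK}\big\{\Lambda_x(\Sigma)+j\Psi_p(\Sigma)\big\}.
\end{align}
Auxiliary facts are collected in Appendix~\ref{app:facts}, and the results of the main text are proved in Appendix~\ref{app:proofs}.

\section{The decomposition lemma}
\label{sec:decomp}

We begin with a change of measure that holds in any statistical model.

\begin{lemma}\label{lm:change}
Let $(P_\theta)$ be a Markov kernel, and let $\mu,\nu$ be priors with $\nu\le e^t\mu$. Put $K^\mu_\theta:=D(P_\theta\|\int P_{\theta'}\,\mu(\dd\theta'))$, define $K^\nu_\theta$ likewise, and suppose that $\int K^\nu\dd\nu<\infty$. Then
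\begin{align*}
0\le\int(K^\mu-K^\nu)\,\dd\nu\le t,\qquad \int|K^\mu-K^\nu|\,\dd\nu\le2t.
\end{align*}
\end{lemma}

Call a link \emph{regular} if $\cY$ is finite and each $p(y|\cdot)$ is bounded away from zero and smooth, with every derivative bounded. In the rest of this section and in Section~\ref{sec:chains}, we fix one regular link and drop it from the notation, so that a prior is a measure on $\cV_n$. Constants $C$ depend only on $k$, the link, and $L$, and $m$ is assumed large in terms of the same three objects. We set
\begin{align*}
d_0:=1+\tfrac{k(k+1)}{2},\qquad \delta:=m^{-1/(d_0+2)}\ge m^{-1/4},\qquad h:=\delta^{1/2}m.
\end{align*}
The learning problem and the denoising problem are joined by observing both $\cD_j$ and $Z_S$:
\begin{align*}
F_x(j,S):=D(P_{\cD_jZ_S|X=x}\,\|\,P_{\cD_jZ_S}),\qquad F(j,S):=\E F_X(j,S)=I(X;\cD_j,Z_S).
\end{align*}
A superscript indicates the prior when necessary. A prior is \emph{homogeneous} if
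\begin{align}\label{eq:homog}
\E|F_X(j,S)-F(j,S)|\le\delta m\qquad\text{for all }0\le j\le m,\ \ 0\preceq S\preceq LmI_k.
\end{align}
Every prior splits into a small number of such pieces, apart from a negligible remainder:

\begin{lemma}\label{lm:decomp}
For every prior $\mu$ on $\cV_n$, there is a partition of $\cV_n$ into at most $e^{\delta m/10}$ cells with the following property. Every prior $\nu\le e^{\delta m/4}\mu$ concentrated on one cell is homogeneous, and it satisfies $|F^\nu(j,S)-F^\mu_x(j,S)|\le\delta m$ for all $x$ in that cell and all $(j,S)$ as in \eqref{eq:homog}.
\end{lemma}

\section{Estimates for homogeneous priors}
\label{sec:chains}

Let $\hat X:=\E[X|\cD_j,Z_S]$, and define the error matrix and the value of one more example by
\begin{align*}
M(j,S):=\E\big[(X-\hat X)^\top(X-\hat X)\big]\in\cK,\qquad \Delta(j,S):=F(j+1,S)-F(j,S).
\end{align*}
Let $R(j,S)$ be the Bayes risk when $Z_S$ is available along with $(\cD_j,a_{j+1})$. After a small perturbation of $S$, the error matrix determines the other two quantities.

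\begin{lemma}\label{lm:cavity}
Suppose that the prior is homogeneous, $j\le m$, and $0\preceq S\preceq(L-2)mI_k$. Then there is an $S'$ with $S\preceq S'\preceq S+hI_k$ such that
\begin{align}\label{eq:cavity}
|\Delta(j,S')-\Psi(M(j,S'))|\le C\delta^{1/4},\qquad |R(j,S')-\sr(M(j,S'))|\le C\delta^{1/8}.
\end{align}
Consequently,
\begin{align}\label{eq:sandwich}
\Delta(j,S+hI_k)\le\Psi(M(j,S))+C\delta^{1/4},\qquad \Delta(j,S)\ge\Psi(M(j,S+hI_k))-C\delta^{1/4}.
\end{align}
\end{lemma}

The proof uses dimension-free forms of two known principles: a weak Gaussian observation forces overlaps to concentrate \cite{barbier_overlap}, and random projections are nearly Gaussian when overlaps concentrate \cite{diaconis_freedman,reeves_clt}.

Since $M=\nabla_SF$, Lemma~\ref{lm:cavity} is an approximate version of the equation $\partial_jF=\Psi(\nabla_SF)$. The next result identifies $F$ with the Hopf solution of this equation. Define $\Lambda(\Sigma)$ and $\Phi(j)$ by \eqref{eq:Phi}, with $F(0,S)$ in place of $J_x(S)$.

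\begin{theorem}\label{thm:homog}
There is an $L_0$, depending only on the regular link, such that the following holds for $L\ge L_0$. For every homogeneous prior, $j\le m$, $\Sigma\in\cK$, and $0\preceq T\preceq mI_k$,
\begin{align}
F(j,T)&\le\Lambda(\Sigma)+j\Psi(\Sigma)+\langle T,\Sigma\rangle+C\delta^{1/4}m,\label{eq:upper}\\
F(j,0)&\ge\Phi(j)-C\delta^{1/6}m.\label{eq:lower}
\end{align}
In particular, $|F(j,0)-\Phi(j)|\le C\delta^{1/6}m$.
\end{theorem}

We do not assume that $\Psi$ is concave. The proof of \eqref{eq:upper} uses instead that both $S\mapsto M(j,S)$ and $\Sigma\mapsto\nabla\Psi(\Sigma)$ reverse the order $\preceq$. Their composition therefore preserves it, and this keeps the chains apart.

\section{The information formula for arbitrary priors}
\label{sec:main}

We now remove the assumptions on the prior and on the link.

\begin{theorem}\label{thm:main}
Let $\cP$ be admissible and let $\eps>0$. There is an $L_0=L_0(\cP,\eps)$, and for each $L\ge L_0$ an $m_0=m_0(\cP,\eps,L)$, such that
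\begin{align}\label{eq:main}
\E\big|K_\Theta(j)-\Phi_\Theta(j)\big|\le\eps m
\end{align}
for all $m\ge m_0$, all $j\le m$, all $n\ge k$, and all priors on $\cV_n\times\cP$. In particular, $|I(\Theta;\cD_m)-\E\Phi_\Theta(m)|\le\eps m$.

If $\cP$ consists of one regular link, then $L_0$ can be chosen independently of $\eps$, and the right-hand side of \eqref{eq:main} can be replaced by $Cm^{1-c}$, where $c=1/(3k(k+1)+18)$ and $C=C(\cP,L)$.
\end{theorem}

Suppose that the link is known and that $J_X(S)$ concentrates to within $o(m)$. Then $J_X(S)$ may be replaced by its mean $I(X;Z_S)$, and we obtain a formula of the kind proposed in \cite{reeves_additivity}. The only concentration needed for this is in the denoising problem.

In general, the replacement gives a wrong answer. Take $k=1$ and let $Y$ be $U$ plus standard Gaussian noise, so that $\Psi(\Sigma)=\frac12\log(1+\Sigma)$. Let the prior be an equal mixture of a point mass and the uniform law on a sphere of very large dimension. Then $J_x(S)\le\log2$ at the atom, while $J_x(S)=S+O(1)$ at a typical other point. Theorem~\ref{thm:main} gives $\frac14\log2$ nats per example, whereas the averaged formula gives the larger value $\frac12\log\frac32$.

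\section{Learning curves}
\label{sec:curves}

We turn from information to prediction. For each $j$, let $\Sigma_j(\theta)$ be any measurable choice of a minimizer in the definition of $\Phi_\theta(j)$, and write $\Theta=(X,p)$. The predicted risk is
\begin{align*}
\bar R_j:=\E\,\sr_{p}\big(\Sigma_j(\Theta)\big).
\end{align*}

\begin{theorem}\label{thm:curve}
Let $\cP$ satisfy (a) and let $\eps>0$. With quantifiers on $L$ and $m$ as in Theorem~\ref{thm:main}, every prior in every dimension satisfies
\begin{align*}
\frac1m\sum_{j=0}^{m-1}|R_j-\bar R_j|\le\eps.
\end{align*}
\end{theorem}

The average over $j$ allows for jumps in the curve. Since $R_j$ is nonincreasing, the theorem locates each jump to within $o(m)$ examples.

Uniformity over priors also gives a statement in which no prior is specified. Let $\mathcal T\subset\cV_n\times\cP$ be a finite class of any size, and let $R^*_j$ be its minimax risk: the infimum, over randomized learners with $j$ examples, of the largest expected loss over $\theta\in\mathcal T$.

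\begin{corollary}\label{cor:minimax}
Let $\cP$ satisfy (a), let $0<\eps<1$, and put $m':=\lceil(1-\eps)m\rceil$. With quantifiers on $L$ and $m$ as in Theorem~\ref{thm:main}, every such class satisfies
\begin{align*}
R^*_m-\eps\le\sup_{\mu}\frac{1}{m-m'}\sum_{j=m'}^{m-1}\bar R_j(\mu)\le R^*_{m'}+\eps,
\end{align*}
where the supremum is over priors on $\mathcal T$.
\end{corollary}

\section{Committee machines and sparse models}
\label{sec:product}

When the weights have independent rows, the denoising problem is $k$-dimensional and the formula becomes explicit. Let $p$ be any link with finite $\cY$, and let $w$ be a random vector in $\R^k$ with $\E ww^\top=I_k$. Let $W\in\R^{n\times k}$ have i.i.d.\ rows, and generate the labels by $Y_i\sim p(\cdot|W^\top a_i)$.

\begin{corollary}\label{cor:product}
Let $n\to\infty$ and $\gamma\in(0,\infty)$.
\begin{enumerate}[(i)]
\item Suppose that the rows are distributed as $w^\top/\sqrt n$ and that $m/n\to\gamma$. Then, with an independent $\xi\sim\cN(0,I_k)$,
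\begin{align*}
\frac{I(W;\cD_m)}{n}\to\min_{\Sigma\in\cK}\,\sup_{S\succeq0}\Big\{I\big(w;(2S)^{1/2}w+\xi\big)-\langle S,\Sigma\rangle+\gamma\Psi_p(\Sigma)\Big\}.
\end{align*}
\item Suppose that $w$ takes finitely many values, all nonzero, and that each row is distributed as $w^\top/\sqrt s$ with probability $s/n$ and is zero otherwise. If $s\to\infty$, $s/n\to0$, and $m/(s\log(n/s))\to\gamma$, then
\begin{align*}
\frac{I(W;\cD_m)}{s\log(n/s)}\to\min_{A}\Big\{\PP[w\in A]+\gamma\Psi_p\big(\E[ww^\top\mathbf 1_{\{w\notin A\}}]\big)\Big\},
\end{align*}
where $A$ ranges over subsets of the support of $w$.
\end{enumerate}
\end{corollary}

For $k=1$, part (i) recovers the formula of Barbier et al.~\cite{bkmmz} for finite label sets. For $k>1$, it expresses the limit through the replica potential of Aubin et al.~\cite{aubin}, without their technical assumption and with noiseless committee machines included. Part (ii) has a simple reading: the learner pays to locate the rows whose type lies in $A$ and treats the others as Gaussian noise. Luneau et al.~\cite{luneau} obtained a formula of this kind for $k=1$ and $s\ge n^{1-\lambda}$ with a small constant $\lambda$. Here $k$ is arbitrary and $s$ may diverge arbitrarily slowly.

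\section{Conclusion and open questions}

We have shown that a single Gaussian denoising problem determines the learning curves of a prior for all admissible links at once. Several questions remain. The exponent in Theorem~\ref{thm:main} is surely not optimal, and we do not know whether an error of order $\sqrt m$ holds for regular links. The constants depend on $k$, so networks whose width grows with the sample size need further ideas. The risk estimates are additive and do not give the rate at which a vanishing risk tends to zero. Finally, the results are statistical, and they leave open when the optimal curve can be attained efficiently.

\begin{thebibliography}{99}
\small
\bibitem{aubin} B.~Aubin, A.~Maillard, J.~Barbier, F.~Krzakala, N.~Macris, and L.~Zdeborov\'a. The committee machine: computational to statistical gaps in learning a two-layers neural network. \emph{NeurIPS}, 2018. Revised version: arXiv:1806.05451.
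\bibitem{barbier_overlap} J.~Barbier. Overlap matrix concentration in optimal Bayesian inference. \emph{Information and Inference}, 2021.
\bibitem{bkmmz} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane, and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
\bibitem{barbier_macris} J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields}, 2019.
\bibitem{bmdk} J.~Barbier, N.~Macris, M.~Dia, and F.~Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. arXiv:1701.05823, 2017.
\bibitem{chen_xia} H.-B.~Chen and J.~Xia. Free energy of multi-layer generalized linear models. \emph{Comm. Math. Phys.}, 2023.
\bibitem{diaconis_freedman} P.~Diaconis and D.~Freedman. Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 1984.
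\bibitem{dominguez_mourrat} T.~Dominguez and J.-C.~Mourrat. \emph{Statistical Mechanics of Mean-Field Disordered Systems: A Hamilton--Jacobi Approach}. EMS Press, 2024.
\bibitem{gabrie} M.~Gabri\'e, A.~Manoel, C.~Luneau, J.~Barbier, N.~Macris, F.~Krzakala, and L.~Zdeborov\'a. Entropy and mutual information in models of deep neural networks. \emph{NeurIPS}, 2018.
\bibitem{gyorgyi} G.~Gy\"orgyi. First-order transition to perfect generalization in a neural network with binary synapses. \emph{Phys. Rev. A}, 1990.
\bibitem{haussler_opper} D.~Haussler and M.~Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 1997.
\bibitem{jalal} A.~Jalal, S.~Karmalkar, A.~G.~Dimakis, and E.~Price. Instance-optimal compressed sensing via posterior sampling. \emph{ICML}, 2021.
\bibitem{luneau} C.~Luneau, J.~Barbier, and N.~Macris. Information theoretic limits of learning a sparse rule. \emph{NeurIPS}, 2020.
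\bibitem{ma_wu_liu} J.~Ma, Y.~Wu, and Z.~Liu. Recovery guarantees for posterior sampling of one-bit compressed sensing. arXiv:2610.11834, 2026.
\bibitem{mourrat} J.-C.~Mourrat. Hamilton--Jacobi equations for finite-rank matrix inference. \emph{Ann. Appl. Probab.}, 2020.
\bibitem{opper_haussler} M.~Opper and D.~Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. \emph{Phys. Rev. Lett.}, 1991.
\bibitem{reeves_additivity} G.~Reeves. Additivity of information in multilayer networks via additive Gaussian noise transforms. arXiv:1710.04580, 2017.
\bibitem{reeves_clt} G.~Reeves. Conditional central limit theorems for Gaussian projections. \emph{ISIT}, 2017.
\bibitem{reeves_pfister} G.~Reeves and H.~D.~Pfister. The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact. \emph{ISIT}, 2016.
\bibitem{rpd} G.~Reeves, H.~D.~Pfister, and A.~Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. \emph{ISIT}, 2018.
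\bibitem{schwarze} H.~Schwarze. Learning a rule in a multilayer neural network. \emph{J. Phys. A}, 1993.
\bibitem{xmzk} Y.~Xu, A.~Maillard, L.~Zdeborov\'a, and F.~Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121, 2025.
\end{thebibliography}

\appendix

\section{Some auxiliary facts}
\label{app:facts}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}
\renewcommand\theproposition{A.\arabic{proposition}}

We use the Gaussian heat identity: if $V_t\sim\cN(0,A+tB)$ and $f$ is smooth with bounded derivatives, then $\frac{\dd}{\dd t}\E f(V_t)=\frac12\langle B,\E\nabla^2f(V_t)\rangle$.

\begin{proposition}\label{prop:link}
For a regular link, there is a continuous map $\Gamma$ from $\cK$ to the positive semidefinite matrices, with $\Gamma(\Sigma')\preceq\Gamma(\Sigma)$ whenever $\Sigma\preceq\Sigma'$, such that
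\begin{align}\label{eq:gradient}
\Psi(\Sigma')-\Psi(\Sigma)=\int_0^1\big\langle\Gamma(\Sigma+t(\Sigma'-\Sigma)),\Sigma'-\Sigma\big\rangle\,\dd t,\qquad\Sigma,\Sigma'\in\cK.
\end{align}
Hence, with $\beta:=\max_\cK\tr\Gamma$ and any $\lambda\ge0$,
\begin{align}\label{eq:beta}
\Sigma'\preceq\Sigma+\lambda I_k\quad\Longrightarrow\quad\Psi(\Sigma')\le\Psi(\Sigma)+\beta\lambda.
\end{align}
Moreover, $|\sr(\Sigma)-\sr(\Sigma')|\le C|\Sigma-\Sigma'|^{1/2}$.
\end{proposition}

\begin{proof}
Let $p_\Sigma(y|v):=\E\,p(y|v+V')$ with $V'\sim\cN(0,\Sigma)$, and let $\phi(z):=-z\log z$. Then $\Psi(\Sigma)=\E\sum_y\phi(p_\Sigma(y|V))-H(Y|U)$. Differentiate along a segment, applying the heat identity to both $V'$ and $V$. The terms containing $\phi'$ cancel, and $\phi''(z)=-1/z$ gives \eqref{eq:gradient} with
\begin{align*}
\Gamma(\Sigma)=\frac12\,\E\sum_y\frac{\nabla p_\Sigma(y|V)\,\nabla p_\Sigma(y|V)^\top}{p_\Sigma(y|V)}.
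\end{align*}
If $\Sigma\preceq\Sigma'$, then $p_{\Sigma'}$ is the convolution of $p_\Sigma$ with $\cN(0,\Sigma'-\Sigma)$. Jensen's inequality for the convex functions $(g,z)\mapsto(v^\top g)^2/z$ then gives $\Gamma(\Sigma')\preceq\Gamma(\Sigma)$. Finally, $\sr(\Sigma)$ is a Lipschitz function of the pair $(\Sigma^{1/2},(I_k-\Sigma)^{1/2})$, and the matrix square root is $\frac12$-H\"older.
\end{proof}

For a regular link and a prior $\mu$ on $\cV_n$, the information density of $(\cD_j,Z_S)$ is
\begin{align*}
\imath(j,S):=-\log\int\prod_{i\le j}\frac{p(Y_i|x^\top a_i)}{p(Y_i|X^\top a_i)}\exp\Big(\big\langle G,(x-X)(2S)^{1/2}\big\rangle-\big\langle S,(x-X)^\top(x-X)\big\rangle\Big)\mu(\dd x),
\end{align*}
so that $\E[\imath(j,S)|X]=F_X(j,S)$. For $B\succeq0$, observing $Z_{S+B}$ is equivalent to observing $Z_S$ together with an observation $Z'_B$ that has independent noise. Indeed, the sufficient statistics $Z_S(2S)^{1/2}+Z'_B(2B)^{1/2}$ and $Z_{S+B}(2S+2B)^{1/2}$ have the same law given $X$. We call this \emph{splitting}.

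\begin{proposition}\label{prop:F}
For a regular link and any prior on $\cV_n$, the following hold.
\begin{enumerate}[(i)]
\item $F(j,\cdot)$ is concave, and $F(j,S+B)-F(j,S)=\int_0^1\langle B,M(j,S+tB)\rangle\,\dd t$ whenever $S,S+B\succeq0$. Also, $\frac{\dd}{\dd t}\tr M(j,S+tI_k)=-2\E|\sC|^2$ for $t>0$, where $\sC$ is the $nk\times nk$ covariance matrix of the entries of $X$ given $(\cD_j,Z_{S+tI_k})$.
\item $M(j,S)$ and $\Delta(j,S)$ are nonincreasing in $j$ and in $S$.
\item $|F_x(j,S)-F_x(j',S')|\le C(|j-j'|+|S-S'|)$ for every $x\in\cV_n$.
\item $\mathrm{Var}(\imath(j,S)|X)\le C(j+\tr S)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We use the matrix I--MMSE relations \cite{rpd}. For a bounded random vector $z$ and standard Gaussian noise $\xi$, the function $Q\mapsto I(z;Q^{1/2}z+\xi)$ on $Q\succeq 0$ has gradient $\frac12\E\sC$, where $\sC$ is the posterior covariance of $z$. Its second derivative in a direction $B$ is $-\frac12\E\tr(B\sC B\sC)\le0$. Apply this conditionally on $\cD_j$ to the entries of $X$, with $Q=2S\otimes I_n$.

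(ii) We have $\Delta(j,S)=H(Y_{j+1}|a_{j+1},\cD_j,Z_S)-H(Y|U)$. Additional conditioning decreases both conditional entropy and expected conditional covariance. Now use splitting and the exchangeability of the examples.

(iii) Adding an example changes $\imath$ by a bounded amount. For $B\succeq0$, splitting, the chain rule, and convexity of relative entropy give
\begin{align*}
0\le F_x(j,S+B)-F_x(j,S)\le\max_{x'\in\cV_n}\langle B,(x-x')^\top(x-x')\rangle\le4\tr B.
\end{align*}
For general $S,S'$, compare both with $S+|S-S'|I_k$.

(iv) Given $X$, the examples and $G$ are independent. The function $\imath(j,S)$ has bounded differences in the examples and is $\sqrt{8\tr S}$-Lipschitz in $G$. Apply the Efron--Stein and Gaussian Poincar\'e inequalities.
\end{proof}

\begin{proposition}\label{prop:pinsker}
Let $Y$ take finitely many values, and let $\cF\subseteq\cG$ be $\sigma$-algebras. The Bayes risks for predicting $Y$ from $\cF$ and from $\cG$ differ by at most $\sqrt{H(Y|\cF)-H(Y|\cG)}$.
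\end{proposition}

\begin{proof}
The map $\pi\mapsto\min_{\hat y}\sum_y\pi(y)\ell(\hat y,y)$ is $1$-Lipschitz in total variation. Apply Pinsker's inequality to the two conditional laws of $Y$, and then Jensen's inequality.
\end{proof}

\begin{proposition}\label{prop:approx}
Let $\cP$ be admissible and let $\alpha>0$. Then $\cP$ can be partitioned into finitely many classes, each with an associated regular link $\tilde p$, such that
\begin{align}\label{eq:approx}
\sup_\cK|\Psi_p-\Psi_{\tilde p}|\le\alpha,\qquad |I(\Theta;\cD_j)-I(X;\tilde\cD_j)|\le\alpha j
\end{align}
for every $p$ in the class and every prior whose link lies in the class. Here $\tilde\cD_j$ has the same inputs as $\cD_j$ and labels $\tilde Y_i\sim\tilde p(\cdot|X^\top a_i)$.

In case (a), we also have $\sup_\cK|\sr_p-\sr_{\tilde p}|\le\alpha$. Moreover, the labels can be coupled, independently across examples given $\Theta$, so that $\PP[Y_i\ne\tilde Y_i]$, $H(Y_i|\tilde Y_i)$, and $H(\tilde Y_i|Y_i)$ are at most $\alpha/2$ under every prior.

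In both cases $\Psi_p$ is continuous. For finite $\cY$, the functions $\Psi_p(\Sigma)$ and $\sr_p(\Sigma)$ are jointly continuous in $(p,\Sigma)$.
\end{proposition}

\begin{proof}
Suppose first that $\cY$ is finite. Regular links are dense for $d$: mix with the uniform law on $\cY$ and convolve with a narrow Gaussian. So, for any $\zeta>0$, finitely many regular links form a $\zeta$-net of $\cP$. Couple $Y_i$ and $\tilde Y_i$ optimally given $(\Theta,a_i)$. Since $X^\top a_i$ is standard Gaussian given $\Theta$, we have $\PP[Y_i\ne\tilde Y_i|\Theta]\le\zeta$.

For small $\zeta$, Fano's inequality bounds both conditional entropies by $\alpha/2$. Replacing $j$ labels by their coupled versions therefore changes their entropy, under any conditioning, by at most $\alpha j/2$. This gives \eqref{eq:approx}. The same coupling changes the expected loss of any predictor by at most $\zeta$. These estimates apply to any two links within distance $\zeta$, so together with Proposition~\ref{prop:link} they also give joint continuity.

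In case (b), choose a finite quantization $[Y]$ of $Y$ with $I(U;Y|[Y])=I(U;Y)-I(U;[Y])\le\alpha/2$. Using the reference kernel $\prod_iP_{Y_i|[Y_i]}$ in the variational formula for conditional mutual information, we get
\begin{align*}
I\big(X;Y_1,\dots,Y_j\,\big|\,(a_i,[Y_i])_{i\le j}\big)\le j\,I(U;Y|[Y]).
\end{align*}
In the same way, $I(U;Y|V,[Y])\le I(U;Y|[Y])$. Thus quantization changes $I(X;\cD_j)$ by at most $\alpha j/2$ and $\Psi_p$ by at most $\alpha/2$. It remains to apply the finite case with accuracy $\alpha/2$.
\end{proof}

\section{Proofs}
\label{app:proofs}
\setcounter{equation}{0}
\renewcommand\theequation{B.\arabic{equation}}

\subsection{Proofs for Section~\ref{sec:decomp}}

\paragraph{Proof of Lemma~\ref{lm:change}.} Let $P_\mu$ and $P_\nu$ be the two mixtures. Since $P_\nu\le e^tP_\mu$, we have $K^\mu_\theta\le K^\nu_\theta+t$ for every $\theta$. On the other hand, $\int(K^\mu-K^\nu)\,\dd\nu=D(P_\nu\|P_\mu)\ge0$. A random variable that is at most $t$ and has nonnegative mean has expected absolute value at most $2t$. \qed

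\paragraph{Proof of Lemma~\ref{lm:decomp}.} Put $t:=\delta m/4$. By Proposition~\ref{prop:F}(iii), the functions $F^\mu_x$ are $C$-Lipschitz and take values in $[0,Cm]$ on the domain in \eqref{eq:homog}. Choose a net of this domain with mesh $t/(4C)$; it has $O(\delta^{-d_0})$ points. Place two points $x$ in the same cell if the integers $\lfloor2F^\mu_x/t\rfloor$ agree everywhere on the net. Within a cell, the functions $F^\mu_x$ then differ by at most $t$ on the whole domain. The logarithm of the number of cells is $O(\delta^{-d_0}\log(1/\delta))$. Since $\delta m=\delta^{-d_0-1}$, this is at most $\delta m/10$ for large $m$.

Let $\nu\le e^t\mu$ be concentrated on a cell, and fix $(j,S)$. Lemma~\ref{lm:change} gives $|\int F^\mu_x\,\nu(\dd x)-F^\nu|\le t$. Hence $|F^\mu_x-F^\nu|\le2t$ for all $x$ in the cell. By the second inequality of Lemma~\ref{lm:change},
\begin{align*}
\int|F^\nu_x-F^\nu|\,\nu(\dd x)\le\int|F^\nu_x-F^\mu_x|\,\nu(\dd x)+2t\le4t=\delta m.\tag*{\qed}
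\end{align*}

\subsection{Proofs for Section~\ref{sec:chains}}

\paragraph{Proof of Lemma~\ref{lm:cavity}.} Let $\eta:=\delta^{3/4}m$ and $g(t):=\tr M(j,S+tI_k)$. The function $g$ is nonincreasing with values in $[0,k]$. Therefore $\int_0^h(g(t)-g(t+\eta))\,\dd t\le k\eta$ and $\int_0^h|g'(t)|\,\dd t\le k$. By Markov's inequality and Proposition~\ref{prop:F}(i), there is an $S'=S+tI_k$ with $0<t<h$ at which
\begin{align}\label{eq:goodS}
\omega:=\tr\big[M(j,S')-M(j,S'+\eta I_k)\big]\le3k\delta^{1/4},\qquad \E|\sC|^2\le\frac{3k}{2h}.
\end{align}
Let $\cF$ be generated by $(\cD_j,Z_{S'})$. Put $\hat X:=\E[X|\cF]$ and $\sM:=I_k-\hat X^\top\hat X\in\cK$, so that $\E\sM=M:=M(j,S')$.

We first show that $\sM$ is close to $M$. Fix a unit vector $v$ and let $B:=\eta vv^\top$. Realize $\imath(j,S')$ and $\imath(j,S'+B)$ on one probability space by splitting, and set
\begin{align*}
\Xi:=\E[\imath(j,S'+B)-\imath(j,S')\,|\,\cF].
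\end{align*}
Note that $S'+B\preceq LmI_k$. By homogeneity and Proposition~\ref{prop:F}(iv), each information density is within $\delta m+C\sqrt m\le C\delta m$ of its mean in $L^1$. Thus $\E|\Xi-\E\Xi|\le C\delta m$.

The variable $\Xi$ is the mutual information between $X$ and $Z'_B$ under the posterior. Using a Gaussian reference measure centered at $\hat X(2B)^{1/2}$, we get $\Xi\le\langle B,\sM\rangle$. By Proposition~\ref{prop:F}(i) and (ii), $\E\Xi\ge\langle B,M(j,S'+\eta I_k)\rangle$. So $v^\top\sM v-\Xi/\eta$ is nonnegative and has mean at most $\omega$, which gives
\begin{align*}
\E|v^\top(\sM-M)v|\le2\omega+C\delta m/\eta\le C\delta^{1/4}.
\end{align*}
By polarization,
\begin{align}\label{eq:Mconc}
\E|\sM-M|\le C\delta^{1/4}.
\end{align}

Next, let $X'$ be a conditionally independent copy of $X$ given $\cF$. Then
\begin{align*}
X^\top X'-\hat X^\top\hat X=(X-\hat X)^\top(X'-\hat X)+(X-\hat X)^\top\hat X+\hat X^\top(X'-\hat X).
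\end{align*}
Each entry of the first term has conditional second moment at most $|\sC|^2$. Each entry of the other two has conditional second moment at most $|\sC|$, because the columns of $\hat X$ have norm at most one. By \eqref{eq:goodS},
\begin{align}\label{eq:overlap}
\E|X^\top X'-\hat X^\top\hat X|\le Ch^{-1/4}.
\end{align}
By Jensen's inequality, the same bound holds with $X^\top\hat X$ in place of $X^\top X'$.

With $a:=a_{j+1}$, consider the predictive law and its Gaussian approximation,
\begin{align*}
\pi(y):=\E[p(y|X^\top a)\,|\,\cF,a],\qquad\hat\pi(y):=p_{\sM}(y|\hat X^\top a),
\end{align*}
where $p_\Sigma$ is as in the proof of Proposition~\ref{prop:link}. Fix $y$, and let $\psi(Q):=\E[p(y|U)p(y|U')]$, where $U,U'$ are jointly Gaussian with identity covariances and cross-covariance $Q$. By the heat identity, $\psi$ is Lipschitz. Since $\hat X^\top\hat X+\sM=I_k$, integrating over $a$ gives
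\begin{align*}
\E(\pi(y)-\hat\pi(y))^2=\E\big[\psi(X^\top X')-2\psi(X^\top\hat X)+\psi(\hat X^\top\hat X)\big]\le Ch^{-1/4},
\end{align*}
where we used \eqref{eq:overlap}. Since $\delta\ge m^{-1/4}$, it follows that $\E\,\mathrm{TV}(\pi,\hat\pi)\le Ch^{-1/8}\le C\delta^{1/4}$.

Given $\cF$, the vector $\hat X^\top a$ has law $\cN(0,I_k-\sM)$. Entropy is Lipschitz on probability vectors bounded away from zero, and the Bayes risk is Lipschitz on all of them. Hence
\begin{align*}
|\Delta(j,S')-\E\Psi(\sM)|\le C\delta^{1/4},\qquad|R(j,S')-\E\,\sr(\sM)|\le C\delta^{1/4}.
\end{align*}
Together with \eqref{eq:Mconc} and Proposition~\ref{prop:link}, this proves \eqref{eq:cavity}. The bounds \eqref{eq:sandwich} follow because $\Delta$ and $M$ are nonincreasing in $S$ and $\Psi$ is nondecreasing. \qed

\paragraph{Proof of Theorem~\ref{thm:homog}, upper bound.} We take $L_0:=2\beta+6$, with $\beta$ from Proposition~\ref{prop:link}. Fix $j$, $\Sigma$, and $T$. As in uniqueness proofs for weak solutions of Hamilton--Jacobi equations \cite{mourrat,chen_xia}, we linearize $\Psi$. For $M\in\cK$, let
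\begin{align*}
b(M):=\int_0^1\Gamma(\Sigma+t(M-\Sigma))\,\dd t.
\end{align*}
The map $b$ reverses order, $b(M)\succeq0$, and $\tr b(M)\le\beta$. By \eqref{eq:gradient},
\begin{align}\label{eq:linear}
\Psi(M)-\langle b(M),M\rangle=\Psi(\Sigma)-\langle b(M),\Sigma\rangle.
\end{align}

Let $N:=\lceil\delta^{-1/4}\rceil$. For $q=0,\dots,N+1$, define a chain backwards from time $j$ by
\begin{align*}
S^q_j:=T+qhI_k,\qquad M^q_i:=M(i,S^q_{i+1}),\qquad S^q_i:=S^q_{i+1}+b(M^q_i),\qquad i=j-1,\dots,0.
\end{align*}
For large $m$, all the matrices $S^q_i$ are at most $(\beta+2)mI_k$, so Lemma~\ref{lm:cavity} applies to them. The map $S\mapsto b(M(i,S))$ preserves order. By backward induction,
\begin{align}\label{eq:separated}
S^{q+1}_i\succeq S^q_i+hI_k\qquad\text{for all }0\le i\le j,\ \ 0\le q\le N.
\end{align}
In particular, $M^q_i$ is nonincreasing in $q$.

Let $1\le q\le N$. By \eqref{eq:separated}, the monotonicity of $\Delta$, \eqref{eq:sandwich}, and \eqref{eq:beta},
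\begin{align*}
F(i+1,S^q_{i+1})-F(i,S^q_{i+1})&\le\Psi(M^{q-1}_i)+C\delta^{1/4}\\
&\le\Psi(M^q_i)+\beta\tr(M^{q-1}_i-M^q_i)+C\delta^{1/4}.
\end{align*}
Since $h\ge\beta$, we also have $S^q_i\preceq S^{q+1}_{i+1}$. Proposition~\ref{prop:F}(i) and (ii) then give
\begin{align*}
F(i,S^q_i)-F(i,S^q_{i+1})\ge\langle b(M^q_i),M^{q+1}_i\rangle\ge\langle b(M^q_i),M^q_i\rangle-\beta\tr(M^q_i-M^{q+1}_i).
\end{align*}
Subtracting and using \eqref{eq:linear}, we obtain
\begin{align*}
F(i+1,S^q_{i+1})-F(i,S^q_i)\le\Psi(\Sigma)-\langle S^q_i-S^q_{i+1},\Sigma\rangle+\beta\tr(M^{q-1}_i-M^{q+1}_i)+C\delta^{1/4}.
\end{align*}
Sum over $i<j$. Since $F(j,T)\le F(j,S^q_j)$ and $F(0,S^q_0)-\langle S^q_0,\Sigma\rangle\le\Lambda(\Sigma)$, this yields
\begin{align*}
F(j,T)\le\Lambda(\Sigma)+j\Psi(\Sigma)+\langle T,\Sigma\rangle+kNh+\beta\sum_{i<j}\tr(M^{q-1}_i-M^{q+1}_i)+C\delta^{1/4}m.
\end{align*}
Finally, average over $q=1,\dots,N$. For each $i$, the traces telescope in $q$ to at most $2k$. Both $kNh$ and $2k\beta m/N$ are at most $C\delta^{1/4}m$, which proves \eqref{eq:upper}. \qed

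\paragraph{Proof of Theorem~\ref{thm:homog}, lower bound.} The argument is a discrete form of the comparison principle for viscosity solutions \cite{dominguez_mourrat}. Let $\kappa:=\delta^{1/6}$, so that $h=\kappa^3m$. Since $F(0,S)\le\tr S$, we have $\Lambda(I_k)=0$ and $\Phi(j)\le Cj$. We may therefore assume that $j\ge\kappa m$.

The function $\Lambda$ is convex and $\sqrt kLm$-Lipschitz. For $0\le i\le j$ and $S\succeq0$, define
\begin{align*}
u_i(S)&:=\frac ij\Phi(j)+\min_{\Sigma\in\cK}\Big\{\langle S,\Sigma\rangle+\Big(1-\frac ij\Big)\Lambda(\Sigma)+\kappa m|\Sigma|^2\Big\},\\
\chi_i(S)&:=\frac1m\big(\tr S-\beta(j-i)\big)_+^2,\\
A_i&:=\min_{S\succeq0}\big\{F(i,S)-u_i(S)+\chi_i(S)\big\}.
\end{align*}
The last minimum is attained, because $u_i(S)\le u_i(0)+\tr S$ while $\chi_i$ grows quadratically. By concavity of $F(0,\cdot)$, the choice $\Sigma=M(0,S)$ satisfies $\Lambda(\Sigma)\le F(0,S)-\langle S,\Sigma\rangle$. Hence $u_0(S)\le F(0,S)+k\kappa m$. Also, $u_j(0)=\Phi(j)$. Thus
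\begin{align*}
A_0\ge-k\kappa m,\qquad A_j\le F(j,0)-\Phi(j),
\end{align*}
and it suffices to show that $A_i-A_{i-1}\ge-C\kappa$ for $1\le i\le j$.

Let $S$ attain $A_i$, let $\Sigma$ attain the minimum in $u_i(S)$, and put $\lambda:=\frac2m(\tr S-\beta(j-i))_+$. Comparing $S$ with $0$ gives $\chi_i(S)\le\tr S$. This implies $\tr S\le(2\beta+4)m$, so Lemma~\ref{lm:cavity} applies at $(i,S)$.

By strong convexity, the objective defining $u_i(S)$ exceeds its minimum by at least $\kappa m|\Sigma'-\Sigma|^2$ at any $\Sigma'\in\cK$. Adding a function $f$ with Lipschitz constant $l$ therefore raises the minimum by at least $f(\Sigma)-l^2/(4\kappa m)$. We apply this to $f=\langle B,\cdot\rangle$ and to $f=\Lambda/j$:
\begin{align}
u_i(S+B)-u_i(S)&\ge\langle B,\Sigma\rangle-\frac{|B|^2}{4\kappa m},\label{eq:uspace}\\
u_i(S)-u_{i-1}(S)&\le\frac{\Phi(j)-\Lambda(\Sigma)}{j}+\frac{kL^2m}{4\kappa j^2}\le\Psi(\Sigma)+C\kappa.\label{eq:utime}
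\end{align}
The last step uses the definition of $\Phi(j)$, together with $j\ge\kappa m$ and $\kappa^4m\ge1$.

Take $B=\rho vv^\top$, where $\rho:=\kappa^2m$ and $v$ is a unit vector. We have $\chi_i(S+B)-\chi_i(S)\le\lambda\rho+\rho^2/m$. The minimality of $S$ and \eqref{eq:uspace} then give
\begin{align*}
F(i,S+B)-F(i,S)\ge\rho\,(v^\top\Sigma v-\lambda-2\kappa).
\end{align*}
Let $M:=M(i,S+hI_k)$. By Proposition~\ref{prop:F}(i),
\begin{align*}
\rho\,v^\top Mv\ge F(i,S+hI_k+B)-F(i,S+hI_k)\ge F(i,S+B)-F(i,S)-kh.
\end{align*}
Since $h/\rho=\kappa$ and $v$ is arbitrary, $\Sigma\preceq M+(\lambda+(k+2)\kappa)I_k$. By Proposition~\ref{prop:F}(ii), \eqref{eq:sandwich}, and \eqref{eq:beta},
\begin{align}\label{eq:Ftime}
F(i,S)-F(i-1,S)\ge\Delta(i,S)\ge\Psi(M)-C\kappa\ge\Psi(\Sigma)-\beta\lambda-C\kappa.
\end{align}
Finally, $\chi_i(S)-\chi_{i-1}(S)\ge\beta\lambda-\beta^2/m$. Use $S$ as a competitor in $A_{i-1}$ and combine this inequality with \eqref{eq:utime} and \eqref{eq:Ftime}. The terms $\Psi(\Sigma)$ and $\beta\lambda$ cancel, leaving $A_i-A_{i-1}\ge-C\kappa$. \qed

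\subsection{Proofs for Section~\ref{sec:main}}
\label{app:main}

The following construction is used for both Theorem~\ref{thm:main} and Theorem~\ref{thm:curve}. Given $\alpha>0$, partition $\cP$ by Proposition~\ref{prop:approx}. Let $L_0$ be the largest of the constants in Theorem~\ref{thm:homog} for the finitely many links $\tilde p$, and fix $L\ge L_0$. For each $\tilde p$, apply Lemma~\ref{lm:decomp} to that link and to the marginal law $\mu_X$ of $X$. Partition $\cV_n\times\cP$ according to the class of $p$ and the corresponding cell of $x$. We may also split each part in two by an arbitrary rule. For large $m$, there are at most $e^{\delta m/8}$ parts.

Call a part $O$ \emph{heavy} if $\mu(O)\ge e^{-\delta m/4}$. The remaining parts have total mass at most $e^{-\delta m/8}$. For a heavy part, the law $\nu$ of $X$ given $\Theta\in O$ satisfies $\nu\le e^{\delta m/4}\mu_X$, so it is homogeneous for $\tilde p$. Let $F^\nu$ refer to this prior and this link. Since $F^{\mu_X}_x(0,S)=J_x(S)$, Lemma~\ref{lm:decomp} gives $\sup_\cK|\Lambda_x-\Lambda^\nu|\le\delta m$ on $O$. By Theorem~\ref{thm:homog} and \eqref{eq:approx}, for all $\theta=(x,p)\in O$, $j\le m$, $\Sigma\in\cK$, and $0\preceq T\preceq mI_k$,
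\begin{align}
|F^\nu(j,0)-\Phi_\theta(j)|&\le(\alpha+C\delta^{1/6})m,\label{eq:heavy1}\\
F^\nu(j,T)&\le\Lambda_x(\Sigma)+j\Psi_p(\Sigma)+\langle T,\Sigma\rangle+(\alpha+C\delta^{1/6})m.\label{eq:heavy2}
\end{align}
Here $C$ depends only on $\cP$, $\alpha$, and $L$.

\paragraph{Proof of Theorem~\ref{thm:main}.} Take $\alpha=\eps/4$, fix $j$, and split the parts according to the sign of $K_\theta(j)-\Phi_\theta(j)$. Then
\begin{align*}
\E|K_\Theta(j)-\Phi_\Theta(j)|=\sum_O\mu(O)\,\big|\E[K_\Theta(j)-\Phi_\Theta(j)\,|\,\Theta\in O]\big|.
\end{align*}
Let $I_O$ be the value of $I(\Theta;\cD_j)$ under the prior $\mu(\cdot|O)$. It is at most $m\log|\cY|$ in case (a) and at most $mI(U;Y)$ in case (b). By Lemma~\ref{lm:change}, replacing $\E[K_\Theta(j)|\Theta\in O]$ by $I_O$ in every term changes the sum by at most $\sum_O\mu(O)\log(1/\mu(O))\le\delta m$.

On a heavy part, \eqref{eq:approx} and \eqref{eq:heavy1} give $|I_O-\Phi_\theta(j)|\le(2\alpha+C\delta^{1/6})m$. On any part, $I_O$ and $\Phi_\theta(j)$ lie in $[0,Cm]$, since $J_x(S)\le4\tr S$. The sum is therefore at most
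\begin{align*}
\big(2\alpha+C\delta^{1/6}+\delta+Ce^{-\delta m/8}\big)m,
\end{align*}
which is at most $\eps m$ for large $m$. For a single regular link, we take $\tilde p=p$ and $\alpha=0$, and note that $\delta^{1/6}=m^{-c}$. \qed

\subsection{Proofs for Section~\ref{sec:curves}}

\paragraph{Proof of Theorem~\ref{thm:curve}.} Assume $\eps<1$. We prove the bound $O(\eps)$, with implicit constants depending only on $k$ and $|\cY|$, which suffices. All averages are over $j=0,\dots,m-1$.

If $M\preceq\Sigma$ in $\cK$, then the variable $V$ associated with $\Sigma$ is a degraded version of the one associated with $M$. Proposition~\ref{prop:pinsker} gives
\begin{align*}
|\sr_p(\Sigma)-\sr_p(M)|\le\sqrt{\Psi_p(\Sigma)-\Psi_p(M)}\le\eps+\eps^{-1}\big(\Psi_p(\Sigma)-\Psi_p(M)\big).
\end{align*}
The closure of $\cP$ is compact, and $\sr$ and $\Psi$ are jointly continuous. We can therefore choose $0<\alpha\le\eps^4$ such that, for all $p\in\cP$ and $M,\Sigma\in\cK$,
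\begin{align}\label{eq:compact}
M\preceq\Sigma+6\sqrt\alpha I_k\quad\Longrightarrow\quad|\sr_p(\Sigma)-\sr_p(M)|\le2\eps+\eps^{-1}\big(\Psi_p(\Sigma)-\Psi_p(M)\big).
\end{align}
Use the construction of Appendix~\ref{app:main} with this $\alpha$. Take $m$ so large that $1/m$, $\delta^{1/2}$, the mass of the parts that are not heavy, the errors in \eqref{eq:cavity}, and the terms $C\delta^{1/6}$ in \eqref{eq:heavy1}--\eqref{eq:heavy2} are all at most $\alpha$.

Fix a heavy part $O$ and $\theta=(x,p)\in O$. Let $F,M,\Delta,R$ refer to $\nu$ and $\tilde p$, and write $\Sigma_j:=\Sigma_j(\theta)$. By \eqref{eq:heavy1} and \eqref{eq:heavy2},
\begin{align*}
F(j,T)-F(j,0)\le\langle T,\Sigma_j\rangle+4\alpha m.
\end{align*}
Take $T=\sigma vv^\top$, where $\sigma:=\sqrt\alpha\,m$ and $v$ is a unit vector. The left-hand side is then at least $\sigma v^\top M(j,\sigma I_k)v$, so $M(j,\sigma I_k)\preceq\Sigma_j+4\sqrt\alpha I_k$. Let $S_j$ be the matrix $S'$ given by Lemma~\ref{lm:cavity} at $(j,\sigma I_k)$, and put $M_j:=M(j,S_j)$. Then $M_j\preceq\Sigma_j+4\sqrt\alpha I_k$ as well. Since $S_j\preceq2\sigma I_k$,
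\begin{align}\label{eq:sumDelta}
\sum_{j<m}\Delta(j,S_j)\ge F(m,2\sigma I_k)-F(0,2\sigma I_k)\ge F(m,0)-2k\sigma=\sum_{j<m}\Delta(j,0)-2k\sigma.
\end{align}

We draw two conclusions from \eqref{eq:sumDelta}. First, by Proposition~\ref{prop:pinsker} and Jensen's inequality, the average of $|R(j,0)-R(j,S_j)|$ is $O(\alpha^{1/4})$. Second, by \eqref{eq:cavity}, \eqref{eq:approx}, and \eqref{eq:heavy1}, the average of $\Psi_p(M_j)$ is at least $\Phi_\theta(m)/m-O(\sqrt\alpha)$.

On the other hand, $\Psi_p(\Sigma_j)\le\Phi_\theta(j)-\Phi_\theta(j-1)$ for $j\ge1$, and $\Phi_\theta(0)\ge0$. So the average of $\Psi_p(\Sigma_j)$ is at most $(\Phi_\theta(m)+\log|\cY|)/m$. By \eqref{eq:compact}, the average of $|\sr_p(\Sigma_j)-\sr_p(M_j)|$ is at most $2\eps+O(\sqrt\alpha/\eps)=O(\eps)$. Since $|R(j,S_j)-\sr_p(M_j)|\le2\alpha$, we conclude that
\begin{align}\label{eq:cellcurve}
\frac1m\sum_{j<m}\big|R(j,0)-\sr_p(\Sigma_j(\theta))\big|=O(\eps).
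\end{align}

Let $\tau$ be the part containing $\Theta$, and let $\tilde R_j$ be the Bayes risk for predicting $\tilde Y_{j+1}$ from $(\tau,\tilde\cD_j,a_{j+1})$. Integrating \eqref{eq:cellcurve} over $\theta$ shows that the average of $|\tilde R_j-\bar R_j|$ is $O(\eps)$.

It remains to compare $\tilde R_j$ with $R_j$. Couple the labels as in Proposition~\ref{prop:approx}, let $\cG_j$ be generated by $(\tau,\cD_j,\tilde\cD_j,a_{j+1})$, and put
\begin{align*}
H_0:=H\big((Y_i,\tilde Y_i)_{i\le m}\,\big|\,\tau,(a_i)_{i\le m}\big)=\sum_{j<m}H(Y_{j+1},\tilde Y_{j+1}|\cG_j).
\end{align*}
Both $\sum_jH(Y_{j+1}|\cG_j)$ and $\sum_jH(\tilde Y_{j+1}|\cG_j)$ are at least $H_0-\alpha m$. By the chain rule,
\begin{align*}
\sum_{j<m}H(Y_{j+1}|\cD_j,a_{j+1})\le H_0+H(\tau)\le H_0+\alpha m,\qquad\sum_{j<m}H(\tilde Y_{j+1}|\tau,\tilde\cD_j,a_{j+1})\le H_0.
\end{align*}
By Proposition~\ref{prop:pinsker}, the risks $R_j$ and $\tilde R_j$ are on average within $O(\sqrt\alpha)$ of the Bayes risks for predicting $Y_{j+1}$ and $\tilde Y_{j+1}$, respectively, from $\cG_j$. These last two risks differ by at most $\PP[Y_{j+1}\ne\tilde Y_{j+1}]\le\alpha$. \qed

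\paragraph{Proof of Corollary~\ref{cor:minimax}.} Apply Theorem~\ref{thm:curve} with accuracy $\eps^2/2$, and take $m$ large enough that $m-m'\ge\eps m/2$. For every prior, the average of $\bar R_j$ over $m'\le j<m$ is then within $\eps$ of the corresponding average of $R_j$. The latter lies between $R_m$ and $R_{m'}$. Take the supremum over priors, and use the minimax theorem for a finite parameter set, $R^*_j=\sup_\mu R_j(\mu)$. \qed

\subsection{Proofs for Section~\ref{sec:product}}

\paragraph{Proof of Corollary~\ref{cor:product}.} In case (i), put $b:=n$ and $\iota(S):=I(w;(2S)^{1/2}w+\xi)$. In case (ii), put $b:=s\log(n/s)$ and $\iota(S):=\E\min\{1,w^\top Sw\}$. Define $J'_W(S)$ in the same way as $J_X(S)$, for the observation $W(2S)^{1/2}+G$. We first show that, for each $S\succeq 0$,
\begin{align}\label{eq:profile}
J'_W(bS)/b\to\iota(S)\qquad\text{in probability.}
\end{align}
The quantity $J'_W(bS)$ is a sum of nonnegative terms, one for each row. In case (i), \eqref{eq:profile} is the law of large numbers.

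In case (ii), the number of rows taking each possible value is binomial with diverging mean, so it is enough to find the limit of the expectation. Put $\rho:=s/n$ and $\lambda:=\log(1/\rho)$. A row is observed in standard Gaussian noise, with mean $z_w:=(2\lambda S)^{1/2}w$ with probability $\rho$ and mean zero otherwise. We must show that its mutual information is $\rho\lambda(\iota(S)+o(1))$.
\begin{itemize}
\item For the upper bound, reveal the row when it is nonzero and $w^\top Sw\ge1$. This has entropy $\rho\lambda(\PP[w^\top Sw\ge1]+o(1))$. Using $\cN(0,I_k)$ as a reference measure, the remaining information is at most $\rho\lambda\E[w^\top Sw\,\mathbf 1_{\{w^\top Sw<1\}}]$.
\item For the lower bound, fix a value of $w$ with $w^\top Sw>0$, and let $0<t<1$. The halfspace $\{z:z^\top z_w\ge t|z_w|^2\}$ has probability tending to one under $\cN(z_w,I_k)$. Under the marginal law, its probability is at most $\rho+\exp(-t^2\lambda w^\top Sw)$. By data processing, the divergence between these laws is at least $\lambda(\min\{1,t^2w^\top Sw\}-o(1))$. Average over $w$, multiply by $\rho$, and let $t\to1$.
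\end{itemize}
This proves \eqref{eq:profile}.

Next we pass to orthonormal columns. Since $W^\top W\to I_k$ in probability, there are $\zeta_n\to0$ such that the event $\{|W^\top W-I_k|\le\zeta_n\}$ has probability tending to one. Condition the prior on this event. Since $\cY$ is finite, this changes $I(W;\cD_m)$ by $o(m)$, and by Lemma~\ref{lm:change} it preserves \eqref{eq:profile}.

Write $W=XQ$ with $Q:=(W^\top W)^{1/2}$ and $X\in\cV_n$, so that the link becomes $p_Q(\cdot|u):=p(\cdot|Qu)$. The map $Q\mapsto p_Q$ is continuous for $d$ on the symmetric matrices with $|Q-I_k|\le1/2$. This is clear for continuous $p$. It follows for all $p$ by density, because the laws $\cN(0,Q^2)$ are uniformly absolutely continuous with respect to $\cN(0,I_k)$. These links therefore form an admissible family, and $\Psi_{p_Q}\to\Psi_p$ uniformly as $Q\to I_k$.

By the formula for the information density, both $-J'_W(bS)$ and $-J_X(bS)$ are expectations of $\log\int e^{f}\dd\mu$, where $\mu$ is the conditioned prior and $f$ is a Gaussian field. The means of the two fields differ uniformly by $O(\zeta_nb)$, and so do their covariances. Gaussian interpolation bounds the difference of the two expectations by the sum of these uniform differences. Thus \eqref{eq:profile} holds for $J_X$. By Proposition~\ref{prop:F}(iii), the convergence is uniform on bounded sets of $S$. Therefore
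\begin{align*}
\frac{\E\Phi_\Theta(m)}{b}\to\min_{\Sigma\in\cK}\ \max_{0\preceq S\preceq L\gamma I_k}\big\{\iota(S)-\langle S,\Sigma\rangle+\gamma\Psi_p(\Sigma)\big\}.
\end{align*}
The inner maximum is continuous in $\Sigma$ and nondecreasing in $L$. Since $\cK$ is compact, the right-hand side converges, as $L\to\infty$, to the same expression with a supremum over all $S\succeq0$. By Theorem~\ref{thm:main}, this is the limit of $I(W;\cD_m)/b$, which proves (i).

For (ii), let $\phi$ range over the functions from the support of $w$ to $[0,1]$, and put $\Sigma_\phi:=\E[(1-\phi(w))ww^\top]$. Then $\iota(S)=\min_\phi\{\E\phi(w)+\langle S,\Sigma_\phi\rangle\}$. The minimax theorem gives
\begin{align*}
\sup_{S\succeq0}\{\iota(S)-\langle S,\Sigma\rangle\}=\min\{\E\phi(w):\Sigma_\phi\preceq\Sigma\}.
\end{align*}
By Propositions~\ref{prop:link} and~\ref{prop:approx}, $\Psi_p$ is nondecreasing, and it is concave along positive semidefinite directions. By the first property, the limit equals $\min_\phi\{\E\phi(w)+\gamma\Psi_p(\Sigma_\phi)\}$. By the second, this objective is concave in each value $\phi(w)$ separately, so its minimum is attained at an indicator function. \qed

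\end{document}
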